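# HOW MUCH MAY THE STEP SIZES OSCILLATE? NORM CONVERGENCE OF THE INCREMENTAL GRADIENT PROJECTION ALGORITHM ON LINEAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the incremental gradient projection algorithm of Shi, Ansari, Wen and Yao for least squares problems whose constraints are closed affine subspaces of a Hilbert space with an unconstrained minimizer in common. Positive definiteness is not assumed. We show that oscillation of the step sizes alone can destroy norm convergence, already for two subspaces and one compact operator. Let $\gamma_n=O(n^{-p})$, $p>1/2$, be nonincreasing with partial sums $\Gamma_n\to\infty$. All step sizes between $\gamma_n$ and $\Gamma_n(\log\Gamma_n)^4/n$ give norm convergence, whereas some step sizes between $\gamma_n$ and $\Gamma_n(\log\Gamma_n)^{61}/n$ give only weak convergence on a suitable problem. In particular, the bounds $1/n\le\alpha_n\le(\log n)^b/n$ guarantee norm convergence on this class of problems if and only if $b\le1$.

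**Keywords.** Gradient projection algorithm; Constrained least squares problem; Step size; Weak and strong convergence.

**2020 Mathematics Subject Classification.** 47J25, 65K10, 90C25, 46C05.

## 1. Introduction

Let $C_1,\dots,C_N$ be closed affine subspaces of a real Hilbert space $H$. For $1\le j\le M$ let $f_j(x)=\frac12\|A_jx-b_j\|^2$, with $A_j$ bounded and linear. We are concerned with the problem
$$\min f(x):=\sum_{j=1}^Mf_j(x)\quad\text{subject to}\quad x\in C:=\bigcap_{i=1}^NC_i,\tag{1.1}$$
under the standing assumption
$$\nabla f(x^*)=0\quad\text{for some }x^*\in C.\tag{1.2}$$
This holds, for example, when the equations $A_jx=b_j$ have a common solution in $C$.

Shi, Ansari, Wen and Yao [13] combined an incremental gradient cycle of the kind introduced by Bertsekas [4] with an average of projections (Algorithm 3.1 below); see also [15]. For $M=1$ their method reads
$$x_{n+1}=\sum_{i=1}^N\beta_iP_{C_i}\big(x_n-\alpha_n\nabla f(x_n)\big).\tag{1.3}$$
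Their Theorem 3.1 concerns weak convergence for general convex data and positive step sizes with
$$\sum_n\alpha_n=\infty,\qquad\sum_n\alpha_n^2<\infty.\tag{1.4}$$
Their Theorem 3.2, whose proof uses (1.2), gives norm convergence for least squares when $\sum_jA_j^*A_j$ is bounded below by a positive multiple of the identity. Neither theorem requires monotone step sizes.

For general convex constraints, norm convergence of the gradient projection method can fail. Xu [14] deduced this from Hundal's cone [7]. Linear problems behave better: periodic and quasi-periodic products of orthogonal projections converge in norm [6, 12]. Arbitrary products of finitely many orthogonal projections converge weakly [1], and the examples without norm convergence due to Paszkiewicz [11], Kopecká and Müller [9], and Kopecká and Paszkiewicz [10] use at least three subspaces in a highly irregular order. Decreasing sequences of positive contractions also have strongly convergent products [3]. These results do not decide the behaviour of (1.3). There the order and the weights are fixed, and the relevant contractions increase when the step size decreases.

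Our aim is to determine how far the step sizes may oscillate before norm convergence is lost. Theorems 3.1 and 4.1 show that, above a monotone lower bound $\gamma_n$ with partial sums $\Gamma_n$, the critical upper bound is the Cesàro mean $\Gamma_n/n$, up to a power of $\log\Gamma_n$. Here are three special cases, for sequences satisfying (1.4) and with bounds required for large $n$.

| Lower bound on $\alpha_n$ | Upper bound that ensures norm convergence | Upper bound that does not |
|---|---|---|
| none | $O(1/n)$ | $\kappa_n/n$, for any $\kappa_n\to\infty$ |
| $1/n$ | $(\log n)/n$ | $(\log n)^{1+\varepsilon}/n$, for any $\varepsilon>0$ |
| $n^{-p}$, $\frac12<p<1$ | $n^{-p}(\log n)^4$ | $n^{-p}(\log n)^{61}$ |

Thus weak convergence in [13, Theorem 3.1] cannot be improved to norm convergence even for homogeneous linear data. Likewise, positive definiteness in [13, Theorem 3.2] cannot be replaced by uniqueness of the solution. We know of no earlier linear example for (1.3). We do not determine the best exponent between $4$ and $61$.

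The starting point of our convergence proof is an inner product estimate in the manner of Bruck [5] and Jones [8]. The example follows a chain of quarter circles with the help of nearly parallel subspaces, as in [7, 9, 10, 11], and it uses parallel sums [2]. The new ingredient is a way to steer this motion by one scalar confined to a narrow range.

## 2. Preliminaries

Positive operators are understood to be bounded and self-adjoint. We write $a\lesssim b$ for $a=O(b)$. For positive $X,Y$ we use the standard estimates
$$\|e^{-X}-e^{-Y}\|\le\|X-Y\|,\quad \|e^{-X}e^{-Y}-e^{-X-Y}\|\le\|X\|\|Y\|,\quad\|e^{-X}-(I-X)\|\le\tfrac12\|X\|^2.\tag{2.1}$$
Errors in a product of contractions add, by telescoping.

The first lemma collects the classical results of Abel–Dini and Kronecker.

**Lemma 2.1.** *Let $\alpha_n>0$ and $s_n=\sum_{k\le n}\alpha_k\to\infty$. Then $\sum_n\alpha_n/s_n=\infty$. If $\mathcal J\subset\mathbb N$ and $\sum_{n\in\mathcal J}\alpha_n/s_n<\infty$, then $\sum_{k\in\mathcal J,\,k\le n}\alpha_k=o(s_n)$.*

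**Lemma 2.2.** *Let $0\le T\le I$, $\alpha>0$, $0\le\alpha Q\le I$ and $y=(I-\alpha Q)x$. Then $\langle Qy,y\rangle\le\langle Qx,x\rangle$ and*
$$\|x\|^2-\|Ty\|^2\ge\alpha\langle Qx,x\rangle+\langle(I-T^2)y,y\rangle.$$

*Proof.* Use $Q(I-\alpha Q)^2\le Q$ and $I-(I-\alpha Q)^2\ge\alpha Q$. □

**Lemma 2.3.** *Let $\{B_\tau\}$ be a countable family of positive operators on a Hilbert space $F$, and let $Z_\tau$ be a copy of a closed subspace containing the range of $B_\tau$. Let $a_\tau,b_\tau,\varepsilon_\tau>0$, with $\sum\varepsilon_\tau^2\|B_\tau\|<\infty$. Suppose that*
$$\langle Rx,x\rangle=\sum_\tau\Big(a_\tau\|z_\tau/\varepsilon_\tau\|^2+b_\tau\|z_\tau/\varepsilon_\tau-B_\tau^{1/2}y\|^2\Big),\qquad x=(y,(z_\tau)),$$
*defines a bounded positive operator on $F\oplus\bigoplus_\tau Z_\tau$. Put*
$$L=\sum_\tau\frac{a_\tau b_\tau}{a_\tau+b_\tau}B_\tau,\qquad Jy=\Big(y,\Big(\frac{\varepsilon_\tau b_\tau}{a_\tau+b_\tau}B_\tau^{1/2}y\Big)_\tau\Big),$$
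*and extend $L$ by zero on $F^\perp$. Then $R\ge L$, and for $y\in F$,*
$$RJy=Ly,\qquad\|Jy-y\|^2\le\sum_\tau\varepsilon_\tau^2\langle B_\tau y,y\rangle.$$

*Proof.* Completing squares gives
$$\langle(R-L)x,x\rangle=\sum_\tau(a_\tau+b_\tau)\Big\|\frac{z_\tau}{\varepsilon_\tau}-\frac{b_\tau}{a_\tau+b_\tau}B_\tau^{1/2}y\Big\|^2.$$
This form is nonnegative and vanishes at $Jy$, so $(R-L)Jy=0$. The last inequality follows from the definition of $J$. □

**Lemma 2.4.** *If nonnegative numbers satisfy $\delta_{t+1}\le(\delta_t^2+p_t)^{1/2}+q_t$, then $\delta_t\le\delta_0+(\sum_{s<t}p_s)^{1/2}+\sum_{s<t}q_s$.*

*Proof.* Use induction and the inequality $((a+b)^2+p)^{1/2}\le(a^2+p)^{1/2}+b$ for $a,b,p\ge0$. □

## 3. Algorithm and Convergence Analysis

**Algorithm 3.1** ([13])**.** Fix $\mu\ge0$ and weights $\beta_i>0$ with sum $1$. Starting from $x_1\in H$, compute
$$\begin{cases}x_{n,0}=x_n,\\ x_{n,j}=x_n-\alpha_n\sum_{k=1}^j\omega_{k,j}\nabla f_k(x_{n,k-1}),\quad1\le j\le M,\\ x_{n+1}=\sum_{i=1}^N\beta_iP_{C_i}(x_{n,M}),\end{cases}\qquad\omega_{k,j}=\frac{1+\mu+\dots+\mu^{j-k}}{1+\mu+\dots+\mu^{M-k}}.$$

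A positive sequence $\{\alpha_n\}$ satisfying (1.4) is called *safe* if Algorithm 3.1 converges in norm to a solution for every problem (1.1)–(1.2) and all $\mu$, $\beta_i$, $x_1$.

A *baseline* is a positive nonincreasing sequence $\{\gamma_n\}$ such that $\Gamma_n:=\sum_{k\le n}\gamma_k\to\infty$ and $\gamma_n=O(n^{-p})$ for some $p>1/2$. For a baseline, $\Gamma_n/n$ is nonincreasing and $\gamma_n\le\Gamma_n/n$.

Write $s_n=\sum_{k\le n}\alpha_k$. We consider two conditions. The first is
$$\sum_n\min\Big\{\frac1n,\frac{\alpha_n}{s_n}\Big\}=\infty.\tag{3.1}$$
The second is that, for some baseline, some $K>0$ and all large $n$,
$$\gamma_n\le\alpha_n\le K\,\frac{\Gamma_n}n(\log\Gamma_n)^4.\tag{3.2}$$

**Proposition 3.1.** *Let $0\le T\le I$, $Q\ge0$ and $S=\ker(I-T)\cap\ker Q$. Let $\alpha_n>0$, $\alpha_n\to0$ and $s_n\to\infty$. Suppose that $\alpha_nQ\le I$ and*
$$x_{n+1}=T(I-\alpha_nQ)x_n\qquad\text{for }n\ge n_0.$$
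*Then $x_n$ converges weakly to $P_Sx_{n_0}$. If (3.1) or (3.2) holds, it converges in norm.*

*Proof.* The iteration fixes $S$ pointwise and leaves $S^\perp$ invariant. We may therefore assume that $x_{n_0}\in S^\perp$ and $\|x_{n_0}\|\le1$, and we may increase $n_0$. Put
$$y_n=(I-\alpha_nQ)x_n,\qquad u_n=\|(I-T)^{1/2}y_n\|,\qquad v_n=\|Q^{1/2}x_n\|,$$
with $u_n=v_n=0$ for $n<n_0$. By Lemma 2.2, $\|x_n\|$ is nonincreasing and
$$\sum_n(u_n^2+\alpha_nv_n^2)\le1.\tag{3.3}$$

*Weak convergence.* Let $\Pi$ be the projection onto $\ker(I-T)$. Since $u_n\to0$ and $x_n-y_n\to0$, every weak cluster point of $\{x_n\}$ is fixed by $\Pi$.

Let $t_n=\sum_{k\ge n}\alpha_kv_k^2$, so that $t_n\to0$. Take the shortest interval of indices starting at $n$ on which the step sizes sum to at least $1$, and let $k(n)$ minimize $v_k$ on it. Then $v_{k(n)}^2\le t_n$. Since $\Pi T=\Pi$,
$$\|\Pi(x_{k(n)}-x_n)\|\le\|Q\|^{1/2}\sum_{n\le k<k(n)}\alpha_kv_k\le(\|Q\|t_n)^{1/2}.$$
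If $x_{n_i}\rightharpoonup\bar x$, it follows that $x_{k(n_i)}\rightharpoonup\bar x$ and $Q\bar x=0$. Hence $\bar x\in S\cap S^\perp$, and $x_n\rightharpoonup0$.

*Norm convergence under (3.1).* Suppose that $\lim\|x_n\|^2=3c>0$. Put $U_n=\sum_{k\le n}u_k$ and $V_n=\sum_{k\le n}\alpha_kv_k$. We have
$$x_{n_0}-y_n=\sum_{k=n_0}^{n-1}(I-T)y_k+\sum_{k=n_0}^n\alpha_kQx_k$$
and $\|Q^{1/2}y_n\|\le v_n$. Therefore
$$|\langle x_{n_0}-y_n,y_n\rangle|\le u_nU_n+v_nV_n.$$
The left side tends to $3c$. So the sufficiently large integers can be partitioned into sets $\mathcal I$ and $\mathcal J$ with
$$u_nU_n\ge c\quad(n\in\mathcal I),\qquad v_nV_n\ge c\quad(n\in\mathcal J).\tag{3.4}$$
By (3.3) and the Cauchy–Schwarz inequality, $U_n^2\le n$ and $V_n^2\le s_n$. Squaring (3.4) and using (3.3) again, we get
$$\sum_{n\in\mathcal I}\frac1n+\sum_{n\in\mathcal J}\frac{\alpha_n}{s_n}\le c^{-2}.\tag{3.5}$$
This is incompatible with (3.1).

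*Norm convergence under (3.2).* We may assume that $\Gamma_{n_0}\ge2$ and that (3.2) holds from $n_0$ on. If norm convergence fails, then (3.4) and (3.5) hold as before. For $r\ge1$ put
$$\Delta_r=\{n:2^r\le\Gamma_n<2^{r+1}\},\qquad d_r=\Big(\sum_{n\in\Delta_r}(u_n^2+\alpha_nv_n^2)\Big)^{1/2},\qquad\iota_r=\Big(\sum_{n\in\mathcal I\cap\Delta_r}\frac1n\Big)^{1/2}.$$
Then $d\in\ell^2$. The map $(Ga)_r=\sum_{j\le r}2^{(j-r)/2}a_j$ sends $\ell^q$ into itself for every $q>0$. This follows from Young's inequality if $q\ge1$, and from subadditivity of $t\mapsto t^q$ if $q<1$.

Let $n\in\Delta_r$. If $k\le n$ and $k\in\Delta_j$, then $k/n\le\Gamma_k/\Gamma_n\le2^{j+1-r}$. Cauchy–Schwarz on each $\Delta_j$ therefore gives $U_n\le\sqrt{2n}\,(Gd)_r$. By (3.4),
$$\iota_r\le\sqrt2\,c^{-1}d_r(Gd)_r,\qquad\text{so that}\qquad\iota\in\ell^1.$$
By (3.5), Lemma 2.1 and (3.2), for large $r$ and $n\in\Delta_r$,
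$$s_n\le2\sum_{k\in\mathcal I,\,k\le n}\alpha_k\lesssim\sum_{j\le r}j^42^j\iota_j^2\le r^42^r(G\iota)_r^2.$$
Another application of Cauchy–Schwarz on each $\Delta_j$ yields
$$V_n\lesssim1+\sum_{j\le r}j^22^{j/2}d_j(G\iota)_j\le r^22^{r/2}w_r,\qquad w_r:=2^{-r/2}+\big(G(d\cdot G\iota)\big)_r.\tag{3.6}$$
Hölder's inequality gives $d\cdot G\iota\in\ell^{2/3}$. Hence $w\in\ell^{2/3}$ and $d\cdot w\in\ell^{1/2}$.

On the other hand,
$$\sum_{n\in\Delta_r}\gamma_n\ge2^r-\gamma_1,\qquad\sum_{n\in\mathcal I\cap\Delta_r}\gamma_n\le2^{r+1}\iota_r^2=o(2^r).$$
Thus $\sum_{n\in\mathcal J\cap\Delta_r}\alpha_n\ge2^{r-1}$ for large $r$, and some $n\in\mathcal J\cap\Delta_r$ satisfies $v_n\le2^{(1-r)/2}d_r$. For this $n$, (3.4) and (3.6) give $c\lesssim r^2d_rw_r$. Hence $(d_rw_r)^{1/2}\gtrsim1/r$, which contradicts $d\cdot w\in\ell^{1/2}$. □

**Theorem 3.1.** *A positive sequence satisfying (1.4) and either (3.1) or (3.2) is safe.*

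*Proof.* Translate so that $x^*=0$, and put $T=\sum_i\beta_iP_{C_i}$ and $Q=\sum_jA_j^*A_j$. Then $0\le T\le I$, $\ker(I-T)=C$ and $\nabla f(x)=Qx$. The solution set is $S=C\cap\ker Q$.

Since $0<\omega_{k,j}\le1$, induction on $j$ gives $\|x_{n,j}-x_n\|\lesssim\alpha_n(1+\|x_n\|)$. Since $\omega_{k,M}=1$,
$$x_{n+1}=T(I-\alpha_nQ)x_n+\eta_n,\qquad\|\eta_n\|\lesssim\alpha_n^2(1+\|x_n\|).$$
The operators $T(I-\alpha_nQ)$ are contractions for large $n$. By (1.4), $\{x_n\}$ is bounded and $\sum\|\eta_n\|<\infty$. For large $m$, apply Proposition 3.1 to the unperturbed iteration started from $x_m$ at time $m$. This gives
$$\limsup_{n\to\infty}\|x_n-P_Sx_m\|\le\sum_{k\ge m}\|\eta_k\|.$$
Letting $m\to\infty$ shows that $\{x_n\}$ is a Cauchy sequence with limit in $S$. □

## 4. An Example without Norm Convergence

We first move one unit vector close to an orthogonal one using only four positive operators. The construction tolerates the fact that no operator can be switched off completely. We then select among the four operators by the value of the step size.

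A *program with $q$ channels* consists of:

- a finite-dimensional Hilbert space $F$ with orthonormal vectors $e,e'$;
- positive operators $B_1,\dots,B_q$ on $F$ with $B:=\sum_iB_i\le I$;
- a word $i_1,\dots,i_\Lambda$ in the letters $1,\dots,q$.

Its *length* is $\Lambda$, and its *load* is $E=\Lambda\max\{\langle Be,e\rangle,\langle Be',e'\rangle\}$.

A *$\theta$-leak* is a $q\times q$ matrix $\lambda$ with $1\le\lambda_{ii}\le1+\theta$ and $0<\lambda_{ij}\le\theta$ for $i\ne j$. The program is *$(\theta,\delta)$-accurate* if, for every $\theta$-leak,
$$\|\exp(-L_{i_\Lambda})\cdots\exp(-L_{i_1})e-e'\|\le\delta,\qquad\text{where }L_i=\sum_j\lambda_{ij}B_j.$$

**Proposition 4.1.** *Suppose that a $(\theta,\delta)$-accurate program, with $\theta\le1$, has at most $\binom q2$ channels, length $\Lambda\ge2$ and load $E$. Then there is a $(\theta/4,\delta+K_0/\Lambda)$-accurate program with $q$ channels, length $2\Lambda^{11}$ and load $4E$. Here $K_0$ is an absolute constant.*

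*Proof.* Adding zero operators if necessary, index the old channels by the pairs $\tau=(c,d)$ with $1\le c<d\le q$. Put $\varepsilon=\Lambda^{-2}$ and $\nu=\Lambda^{10}$. On $F\oplus\bigoplus_\tau F$ define positive operators $R_1,\dots,R_q$ by
$$\langle R_ix,x\rangle=2\sum_{\tau=(i,d)}\|z_\tau/\varepsilon\|^2+2\sum_{\tau=(c,i)}\|z_\tau/\varepsilon-B_\tau^{1/2}y\|^2,\qquad x=(y,(z_\tau)).$$
Then $\sum_iR_i\le6\Lambda^4I$, and $\sum_i\langle R_iy,y\rangle=2\langle By,y\rangle$ for $y\in F$.

The new channels are $\tilde B_i=R_i/\nu$. Their sum is at most $6\Lambda^{-6}I\le I$. The new word replaces each letter $(a,b)$ by $\nu$ repetitions of $a,b$. The length and the load are then as stated.

Let $\tilde\lambda$ be a $\theta/4$-leak, with associated operators $\tilde L_i$. Fix an old letter $\sigma=(a,b)$, and put
$$t_j=\tilde\lambda_{aj}+\tilde\lambda_{bj},\qquad R=\sum_jt_jR_j=\nu(\tilde L_a+\tilde L_b).$$
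Since $\|\tilde L_i\|\le12\Lambda^{-6}$, (2.1) gives
$$\big\|(e^{-\tilde L_b}e^{-\tilde L_a})^\nu-e^{-R}\big\|\le144\Lambda^{-2}.\tag{4.1}$$
Lemma 2.3 provides a map $J$ with $\|Jy-y\|\le\varepsilon\|y\|$ and $RJy=L_\sigma y$, where
$$L_\sigma=\sum_\tau\lambda_{\sigma\tau}B_\tau,\qquad\lambda_{\sigma,(c,d)}=\frac{2t_ct_d}{t_c+t_d}.$$
Here $t_a,t_b\in[1,1+\theta/2]$, and every other $t_j$ lies in $(0,\theta/2]$. Hence $(\lambda_{\sigma\tau})$ is a $\theta$-leak for the old program, and $\|L_\sigma\|\le2$.

For $y\in F$,
$$\frac d{dt}\,e^{-(1-t)R}Je^{-tL_\sigma}y=e^{-(1-t)R}(I-J)L_\sigma e^{-tL_\sigma}y.$$
Integrating over $[0,1]$ and removing $J$ at both ends gives
$$\|e^{-R}y-e^{-L_\sigma}y\|\le4\varepsilon\|y\|.\tag{4.2}$$
Summing (4.1) and (4.2) over the $\Lambda$ old letters proves the claim with $K_0=148$. □

**Proposition 4.2.** *For every large integer $m$ there is an $(m^{-4},5/m)$-accurate program with four channels, load $O(m^2(\log m)^3)$ and length at most $\exp((\log m)^5)$.*

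*Proof.* We begin with $m$ channels in the plane spanned by $e,e'$. Let $\Pi_l$ be the projection onto the line through $\cos(l\pi/2m)e+\sin(l\pi/2m)e'$, and put $B_l=(I-\Pi_l)/m$. Use the letters $1,\dots,m$ in order, repeating each $m\lceil2\log m\rceil$ times. The length is $\Lambda_0=m^2\lceil2\log m\rceil$, and the load is at most $\Lambda_0$.

If $L_l$ is replaced by $B_l$, the repetitions of $l$ give an operator within $m^{-2}$ of $\Pi_l$. Moreover,
$$\|\Pi_m\cdots\Pi_1e-e'\|=1-\cos^m(\pi/2m)\le\frac{\pi^2}{8m}.$$
By (2.1), a $\theta$-leak changes the whole product by at most $\Lambda_0\theta$. So this program is $(1/(m\Lambda_0),4/m)$-accurate.

Let $q_0=4$ and $q_{j+1}=\binom{q_j}2$. Since $q_{j+1}\ge q_j^2/3$, we have $q_j\ge3(4/3)^{2^j}$. The least $d$ with $q_d\ge m$ therefore satisfies $2^d=O(\log m)$. After $d$ applications of Proposition 4.1, four channels remain, and the following bounds hold.

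- The permitted leak is $4^{-d}/(m\Lambda_0)\gtrsim(m\log m)^{-3}$.
- The load is at most $4^d\Lambda_0=O(m^2(\log m)^3)$.
- The added errors sum to at most $2K_0/\Lambda_0$.
- The logarithm of the length is at most $12^d\log\Lambda_0=O((\log m)^{1+\log_212})$.

Since $1+\log_212<5$, the assertion follows. □

**Theorem 4.1.** *Let $\{\gamma_n\}$ be a baseline. There exist closed linear subspaces $C_1,C_2$ of $\ell^2$, a compact operator $A_1$, a point $x_1$, and step sizes satisfying (1.4) and*
$$\gamma_n\le\alpha_n\le\frac{\Gamma_n}n(\log\Gamma_n)^{61}\qquad\text{for all large }n,\tag{4.3}$$
*with the following properties.*

(a) *The origin is the only minimizer of $f(x)=\frac12\|A_1x\|^2$ on $C_1\cap C_2$.*

(b) *The sequence (1.3), with $\beta_1=\beta_2=\frac12$, converges weakly to $0$, but $\inf_n\|x_n\|>0$.*

*Proof.* We use stages $r\ge r_0$, where $r_0$ is sufficiently large. Implied constants do not depend on $r$ or $r_0$.

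*Step 1: the scales.* Let $n_r$ be the least $n$ with $\Gamma_n\ge2^r$, and put
$$m_r=\lceil r^{1.01}\rceil,\qquad\rho_r=r^{4.05}.$$
Then $n_r\ge2^r/\gamma_1$ and $\Gamma_{n_r}\le2^r+\gamma_1$. Also $n_{r+1}/n_r\ge\Gamma_{n_{r+1}}/\Gamma_{n_r}\ge3/2$.

Stage $r$ has two blocks, numbered $k=2r$ and $k=2r+1$. Each carries a copy of the program of Proposition 4.2 with $m=m_r$. Denote its space, channels, length and load by $F_k$, $B_{k,j}$, $\Lambda_k$ and $E_k$, and set $E_{2r_0-1}=0$. For $k$ in stage $r$,
$$\Lambda_k=2^{o(r)},\qquad\frac{E_{k-1}+E_k+E_{k+1}}{\rho_r}\lesssim r^{-2.02}.\tag{4.4}$$

Place the spaces $F_k$ in one Hilbert space so that the vectors $e,e'$ of block $k$ become terms $e_k,e_{k+1}$ of an orthonormal sequence. The spaces $F_k\ominus\operatorname{span}\{e_k,e_{k+1}\}$ are taken orthogonal to each other and to this sequence. Let $F$ be the closed span of all $F_k$, and extend $B_{k,j}$ by zero on $F\ominus F_k$.

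Give channel $j$ of block $k$ the level $l=j$ if $k=2r$, and $l=4+j$ if $k=2r+1$. Let $X_{k,j}$ be the largest multiple of $\Lambda_k$ not exceeding $n_r\rho_r^{1-l}/4$, and let $Y_{k,j}=2^r\rho_r^l$. Then $X_{k,j}\sim n_r\rho_r^{1-l}/4$, and both $X_{k,j}$ and $Y_{k,j}$ are at least $2^{r-o(r)}$.

The essential property of these scales is that, for $k$ in stage $r$,
$$\frac{X_{k',j}}{X_{k,i}}+\frac{Y_{k',j}}{Y_{k,i}}\ge\frac{\rho_r}3\qquad\text{if }|k'-k|\le1\text{ and }(k',j)\ne(k,i).\tag{4.5}$$
There are three cases to check.

- Within one stage, a higher level has a $Y$-ratio of at least $\rho_r$, and a lower level has an $X$-ratio of at least $(1-o(1))\rho_r$.
- If $k=2r+1$ and $k'=2r+2$, the $X$-ratio is at least $(1-o(1))\rho_r^4/\rho_{r+1}^3\sim\rho_r$.
- If $k=2r$ and $k'=2r-1$, the $Y$-ratio is at least $\rho_{r-1}^5/(2\rho_r^4)\sim\rho_r/2$.

*Step 2: the step sizes.* Starting at time $n_r$, run through the word of block $2r$ and then the word of block $2r+1$. A letter $i$ of block $k$ stands for $X_{k,i}/\Lambda_k$ consecutive steps of size $Y_{k,i}/X_{k,i}$. The two runs take at most $n_r/2$ steps, so they are completed by time $n_{r+1}$. At all remaining times, which we call pauses, put $\alpha_n=\gamma_n$.

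During the runs of stage $r$ we have $n_r\le n<3n_r/2$, and hence
$$\gamma_n\le\frac{\Gamma_{n_r}}{n_r}\le\frac{4\cdot2^r\rho_r}{n_r}\le\alpha_n\le\frac{5\cdot2^r\rho_r^{15}}{n_r}\le\frac{8\Gamma_n}n(\log_2\Gamma_n)^{60.75}.$$
This proves (4.3). Since $\Gamma_n/n=O(n^{-p'})$ for some $p'>1/2$, it also proves (1.4). The step sizes are bounded independently of $r_0$.

*Step 3: the problem.* For $k$ in stage $r$, let $\varepsilon_k=2^{-r/4}$ and let $Z_{k,j}$ be a copy of $F_k$. Put $Z=\bigoplus_{k,j}Z_{k,j}$. For $x=(y,(z_{k,j}))\in F\oplus Z$ define
$$\langle Dx,x\rangle=\sum_{k,j}\frac{2\Lambda_k}{X_{k,j}}\Big\|\frac{z_{k,j}}{\varepsilon_k}\Big\|^2,\qquad\langle Qx,x\rangle=\sum_{k,j}\frac{2\Lambda_k}{Y_{k,j}}\Big\|\frac{z_{k,j}}{\varepsilon_k}-B_{k,j}^{1/2}y\Big\|^2.$$
The terms of stage $r$ have finite rank and norm at most $2^{-r/2+o(r)}$. Thus $D$ and $Q$ are compact positive operators. For large $r_0$ we have $D\le I/2$, and $\alpha_nQ\le I$ for all $n$.

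In $H=F\oplus Z\oplus Z$ take
$$C_1=\{(y,z,D^{1/2}z):y\in F,\ z\in Z\},\qquad C_2=\{(y,z,-D^{1/2}z):y\in F,\ z\in Z\},$$
and $A_1=Q^{1/2}\oplus0$. The projections of $(y,z,0)$ onto these subspaces are
$$\big(y,\ (I+D)^{-1}z,\ \pm D^{1/2}(I+D)^{-1}z\big).$$
So (1.3) leaves $F\oplus Z$ invariant and acts there by the contractions
$$W_\alpha=T(I-\alpha Q),\qquad T=(I+D)^{-1}.$$

Apply Lemma 2.3 to $D+\alpha Q$, where $\alpha$ is one of the step sizes. It gives a map $J_\alpha$ and the operator
$$L_\alpha=\sum_{k,j}\frac{2\Lambda_k}{X_{k,j}+Y_{k,j}/\alpha}B_{k,j}.$$
Since $L_\alpha\le D+\alpha Q$ and $D$ vanishes on $F$, we have $0\le L_\alpha\le I$. Since $(D+\alpha Q)J_\alpha y=L_\alpha y$ and $T$ is the identity on $F$,
$$W_\alpha J_\alpha y=T\big((I+D)J_\alpha y-L_\alpha y\big)=J_\alpha y-L_\alpha y\qquad(y\in F).\tag{4.6}$$
Only blocks $k-1,k,k+1$ act on $F_k$, so
$$\|J_\alpha y-y\|\le2\varepsilon_k\|y\|\qquad(y\in F_k).\tag{4.7}$$

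Finally, $D\le I/2$ implies $I-T^2\ge D$. Let $d\in F\oplus Z$ and $d'=(I-\alpha Q)d$. The vectors $d'$ and $W_\alpha d$ have the same $F$-component, so Lemma 2.2 gives
$$\|d\|^2-\|W_\alpha d\|^2\ge\langle(D+\alpha Q)d',d'\rangle\ge\langle L_\alpha W_\alpha d,W_\alpha d\rangle.\tag{4.8}$$

*Step 4: the run of block $k$ maps $e_k$ to within $O(r^{-1.01})$ of $e_{k+1}$.* A letter $i$ lasts $h=X_{k,i}/\Lambda_k$ steps, with $\alpha=Y_{k,i}/X_{k,i}$. Write $L_\alpha=L^0+L'$, where $L^0$ contains the terms of block $k$. Then
$$hL^0=\sum_j\lambda_{ij}B_{k,j},\qquad\lambda_{ij}=\frac2{X_{k,j}/X_{k,i}+Y_{k,j}/Y_{k,i}}.$$
We have $\lambda_{ii}=1$, and (4.5) gives $\lambda_{ij}\le6/\rho_r\le m_r^{-4}$ for $j\ne i$. So $\lambda$ is an $m_r^{-4}$-leak and $\|L^0\|\le2/h$.

We compare the true iteration $x^+=W_\alpha x$ with the model iteration $w^+=(I-L^0)w$, both started at $e_k$. The model stays in the unit ball of $F_k$. By (2.1),
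$$\|(I-L^0)^h-e^{-hL^0}\|\le2/h\le2^{-r+o(r)}.$$
By Proposition 4.2 and (4.4), the model ends within $O(1/m_r)$ of $e_{k+1}$.

The projection of $w$ onto $F_{k-1}$ is a multiple of $e_k$, and its projection onto $F_{k+1}$ is a multiple of $e_{k+1}$. It is orthogonal to all more distant blocks. By (4.5) and the definition of the load,
$$\langle L'w,w\rangle\le\frac{6(E_{k-1}+E_{k+1})}{\rho_rX_{k,i}}.$$
Sum this over the $h$ steps of each letter, and then over the $\Lambda_k$ letters. We obtain
$$\sum_{\text{run}}\langle L'w,w\rangle\le\frac{6(E_{k-1}+E_{k+1})}{\rho_r}\lesssim r^{-2.02}.\tag{4.9}$$

Put $d=x-J_\alpha w$. Within a letter, (4.6) gives
$$d^+=(W_\alpha d-L'w)+(J_\alpha-I)L^0w.$$
Since $0\le L'\le L_\alpha\le I$, (4.8) yields
$$\begin{aligned}\|W_\alpha d-L'w\|^2&\le\|d\|^2-\langle L'W_\alpha d,W_\alpha d\rangle-2\langle W_\alpha d,L'w\rangle+\langle L'w,w\rangle\\&\le\|d\|^2+2\langle L'w,w\rangle.\end{aligned}$$
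By (4.7), the norms of the terms $(J_\alpha-I)L^0w$ sum to at most $4\varepsilon_k$ per letter. Changing $J_\alpha$ between letters changes $d$ by at most $4\varepsilon_k$. At each end of the run, $d$ differs from $x-w$ by at most $2\varepsilon_k$. Lemma 2.4 and (4.9) now show that, at the end of the run,
$$\|x-w\|\lesssim r^{-1.01}+\Lambda_k\varepsilon_k\lesssim r^{-1.01}.$$

*Step 5: the pause before time $n_r$ moves $e_{2r}$ by $O(r^{-1.01})$.* Write $e=e_{2r}$. Since $Te=e$ and $\alpha Q\le I$,
$$\|W_\alpha x-e\|^2\le\|x-e\|^2-\alpha\langle Qx,x\rangle+2\alpha\langle Qx,e\rangle\le\|x-e\|^2+\alpha\langle Qe,e\rangle.$$
Only blocks $2r-1$ and $2r$ contribute to $\langle Qe,e\rangle$, and their numbers $Y_{k,j}$ are at least $2^r\rho_r$. Hence
$$\langle Qe,e\rangle\le\frac{2(E_{2r-1}+E_{2r})}{2^r\rho_r}.$$
The step sizes in the pause sum to at most $\Gamma_{n_r-1}<2^r$. The claim follows from (4.4).

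*Step 6: conclusion.* Start from $x_1=e_{2r_0}$. The errors of Steps 4 and 5 add, and $\sum_rr^{-1.01}<\infty$. For large $r_0$ we therefore have
$$\|x_{n_r}-e_{2r}\|\le\tfrac14\qquad(r\ge r_0).$$
Thus $\{x_n\}$ is not a Cauchy sequence.

The solution space $S=C_1\cap C_2\cap\ker A_1$ reduces $P_{C_1}$, $P_{C_2}$ and $A_1$. Restrict the problem to $S^\perp$ and replace $x_n$ by $x_n-P_Sx_1$. Then (a) holds, and $x_n\rightharpoonup0$ by Proposition 3.1. The norms $\|x_n\|$ are nonincreasing and do not tend to zero, which proves (b). The space $S^\perp$ is separable, and it is infinite-dimensional by (b). It may therefore be identified with $\ell^2$. □

Combining Theorems 3.1 and 4.1 gives the thresholds announced in the introduction.

**Corollary 4.1.** *Consider positive sequences satisfying (1.4), and let all bounds be required for large $n$ only.*

(a) *Every nonincreasing sequence is safe, and so is every sequence with $\alpha_n=O(1/n)$. If $\kappa_n\to\infty$, some sequence with $\alpha_n\le\kappa_n/n$ is not safe.*

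(b) *Let $a\le b$ and $b\ge-1$. All sequences with $(\log n)^a/n\le\alpha_n\le(\log n)^b/n$ are safe if and only if $b\le\max\{a+1,0\}$.*

(c) *Let $\frac12<p<1$. All sequences with $n^{-p}\le\alpha_n\le n^{-p}(\log n)^4$ are safe. Some sequence with $n^{-p}\le\alpha_n\le n^{-p}(\log n)^{61}$ is not.*

*Proof.* (a) In both of the first two cases $\alpha_n/s_n\le1/n$ for large $n$. So (3.1) follows from Lemma 2.1.

Given $\kappa_n\to\infty$, choose integers $0=t_0<t_1<\cdots$ such that $t_{j+1}\ge2t_j$, and $\kappa_n\ge(j+1)^2$ whenever $j\ge1$ and $n>t_j$. Put $\gamma_n=1/(t_{j+1}-t_j)$ for $t_j<n\le t_{j+1}$. This is a baseline with $\gamma_n\le2/n$, and $\Gamma_n^2\le\kappa_n$ for large $n$. Now apply Theorem 4.1.

(b) If $a>-1$, take a baseline that equals $(\log n)^a/n$ for large $n$. Then $\Gamma_n\sim(\log n)^{a+1}/(a+1)$, and the two theorems give the two implications. If $a\le-1$, use (a) when $b\le0$. When $b>0$, apply Theorem 4.1 to a baseline eventually equal to $1/(n\log n)$.

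(c) Apply the two theorems with $\gamma_n=n^{-p}$, for which $\Gamma_n\sim n^{1-p}/(1-p)$. □

**Remark 4.1.** Adding zero components turns Theorem 4.1 into an example for every $M$ and $\mu$. The gradients are bounded along the iterates, and $f(x_n)\to0$ because $A_1$ is compact. So all hypotheses of [13, Theorem 3.1(b)] hold. The step sizes also satisfy $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$, since stage $r$ contributes $2^{o(r)}$ jumps of size $O(2^{-r/2})$.

**Remark 4.2.** Two constraint sets are necessary. If $N=1$, the iteration of Proposition 3.1 acts on $C$ by the commuting operators $I-\alpha_nP_CQP_C$. It converges in norm by the spectral theorem, and the proof of Theorem 3.1 then applies to every sequence satisfying (1.4).
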